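# How Full Transformers Get Rich: SGD on All Weights Forms an Induction Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers acquire in-context learning suddenly, when a two-layer circuit called the induction head appears. Existing proofs of this event simplify the model by merging or freezing weight matrices, splitting the residual stream by hand, or training one layer at a time. We prove it for a two-layer attention-only softmax transformer with none of these simplifications. All weights are trained together from Gaussian initialization, by online SGD on the cross-entropy loss with one learning rate. Polynomial width and polynomially many samples suffice.

Our *reduction* analysis applies to any fixed depth, any fixed number of heads and any data distribution. It shows that the circuits of a wide transformer follow the gradient flow of a disentangled transformer, with explicit rates. Our *dynamics* analysis follows this flow on an induction task with context length $N$ and polynomial vocabulary size $V\ge N^4$. A previous-token head forms first, while the loss is still flat. The induction head appears at time $(c+o(1))VN$, with $c$ explicit. The loss then falls from $(1-o(1))\log V$ to $o(1)$ in a window of length $\Theta(V\log V)$.

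## 1 Introduction

Given a prompt `[…ab…a]`, a trained transformer tends to predict `b`. Elhage et al. (2021) traced this behavior to two attention heads. A **previous-token head** records at each position which token came before it. An **induction head** in a later layer searches these records for the current token and copies the token it finds there. Olsson et al. (2022) observed that the circuit forms in a short interval of training, together with much of the model's in-context learning ability.

Wang, Yu, E and Wu (2024) gave a rigorous account of such a transition from a "lazy" to a "rich" mechanism. Their model has six trainable scalars, each head is assigned its role in advance, and the layers are trained in turn. Other analyses use a *disentangled* transformer, in which each head writes to a private copy of the residual stream and the query and key matrices are merged. They also either train in stages (Nichani et al., 2024; Chen et al., 2024) or train only three coordinates (Musat et al., 2025).

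A standard transformer gets none of this help. All heads share one residual stream, and the matching operation of an induction head is a product of six trained matrices. This raises our first question:

> *(Reduction). Which simpler system, if any, does a standard transformer follow when all its weights are trained?*

A reduction does not settle the problem. The reduced system has many circuits that could compete with the induction head, and random initialization breaks the symmetry that makes it tractable. Our second question is therefore:

> *(Dynamics). Does plain SGD take a standard transformer from random initialization to an induction head? When does this happen, and why is it sudden?*

We answer both questions for wide attention-only transformers.

- **Reduction analysis: wide transformers train as disentangled ones.** For any fixed depth and number of heads, the query–key and output circuits follow a gradient flow with constant rates for polynomial time (Theorem 3.1). Each rate is obtained by counting the matrices in the circuit.

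- **Dynamics analysis: SGD forms an induction head at a predictable time.** We follow a two-layer model from initialization to vanishing loss, with every competing circuit free to move (Theorem 4.1). We determine the order in which the heads form, the leading constant of the emergence time, and the width and shape of the drop in loss.

To our knowledge, this is the first proof of induction head formation in which the embedding, unembedding, query, key, value and output matrices are all trained. Related work is discussed in Appendix A.

## 2 Preliminaries

**Notations.** Let $[N]=\{1,\dots,N\}$, let $e_v$ be a standard basis vector, and let $\mathrm{sm}$ denote softmax. Norms of parameter collections are Euclidean. The symbols $\lesssim,\asymp,O,\Omega,\Theta$ hide constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log N$.

**Transformer.** The input is $x_1,\dots,x_{N+1}\in[V]$. The model has $L$ layers, $H$ heads per layer and width $D$. Starting from $X_s^{(0)}=W_Ee_{x_s}$, it computes

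$$
X_s^{(u)}=X_s^{(u-1)}+\frac1{\sqrt{2L}}\sum_{h\text{ in layer }u}W_O^hW_V^h\sum_{t}A^h_{st}X_t^{(u-1)},
$$

$$
(A^h_{st})_{t<s}=\mathrm{sm}\Big(\alpha\big(\langle W_Q^hX_s^{(u-1)},W_K^hX_t^{(u-1)}\rangle+\tilde r^h_{s-t}\big)_{t<s}\Big),
\qquad z=\alpha W_UX_{N+1}^{(L)}.
$$

Here $W_E\in\mathbb R^{D\times V}$, $W_U\in\mathbb R^{V\times D}$, and the other matrices are $D\times D$. Each head has a trainable relative position bias $\tilde r^h\in\mathbb R^N$ (Raffel et al., 2020). The causal mask is strict, as in Wang et al. (2024), and position 1 attends to itself.

The loss $\ell$ is the cross-entropy between $\mathrm{sm}(z)$ and the label. Its expectation is $\mathcal L$. The fixed number $\alpha$ is an inverse temperature, and $\alpha=\sqrt D$ gives the usual scaling of dot products.

**Initialization and training.** Matrix entries are independent $\mathcal N(0,1/D)$, except that each $W_Q^h$ and $W_U$ is multiplied by a number $\sigma\in[0,1]$. Biases start at zero. Taking $\sigma=1$ treats all matrices alike, while $\sigma=0$ is the zero initialization of queries and readout recommended by Yang et al. (2021).

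At each step we draw one fresh example and update **all** parameters by SGD with step size $\eta/\alpha^2$. *Time $t$* means step $\lfloor t/\eta\rfloor$.

## 3 Formulation and Evolution of Transformer Circuits

### 3.1 Circuits

We use the path expansion of Elhage et al. (2021). A *path* $\pi$ is a possibly empty list of heads from strictly increasing layers. Define

$$
W_\emptyset=W_E,\quad W_{\pi h}=(2L)^{-1/2}W_O^hW_V^hW_\pi,\qquad
y_s^\emptyset=e_{x_s},\quad y_s^{\pi h}=\sum_tA^h_{st}y^\pi_t .
$$

Then $X_s^{(u)}=\sum_\pi W_\pi y^\pi_s$, where the sum runs over paths in the first $u$ layers. The *circuits* are

$$
M^h_{\pi,\pi'}=\alpha\,W_\pi^\top (W_Q^h)^\top W_K^hW_{\pi'},\qquad \Gamma_\pi=\alpha\,W_UW_\pi,\qquad r^h=\alpha\,\tilde r^h,
$$

where the paths in $M^h_{\pi,\pi'}$ use only layers below $h$. The attention scores and logits are

$$
\sum_{\pi,\pi'}(y_s^\pi)^\top M^h_{\pi,\pi'}\,y_t^{\pi'}+r^h_{s-t},\qquad z=\sum_\pi\Gamma_\pi y^\pi_{N+1}. \tag{1}
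$$

Thus $\mathcal L$ depends only on the collection $\theta$ of circuits. If $\theta$ is treated as a free parameter, (1) is a disentangled transformer. In our model, different circuits share weight matrices, so an update to one can change all the others.

### 3.2 Wide Transformers Train as Disentangled Transformers

Let $\Lambda$ be the diagonal operator that multiplies each circuit by its *rate*:

$$
\begin{aligned}
\lambda(\Gamma_\pi)&=(2L)^{-k}\big(1+(2k+1)\sigma^2\big), && k=|\pi|,\\
\lambda(M^h_{\pi,\pi'})&=(2L)^{-k}\big(1+(2k+3)\sigma^2\big), && k=|\pi|+|\pi'|,\\
\lambda(r^h)&=1.
\end{aligned}\tag{2}
$$

**Theorem 3.1 (Reduction).** *Fix $L,H$ and $K_0\ge1$. There is a constant $K$ such that the following holds for all large $V$, all $N\le V$, all $\sigma\in[0,1]$ and every data distribution. Suppose $V^K\le\alpha\le\sqrt D$ and $\eta\le V^{-K}$. Let $\theta_n$ be the circuits after $n$ steps.*

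*With probability at least $1-1/V$, we have $\|\theta_0\|\le V^2\sigma\alpha/\sqrt D$, and there is a Lipschitz curve $\theta(t)$ on $[0,V^{K_0}]$, starting at $\theta_0$, such that*

$$
\|\theta(t)-\theta_{\lfloor t/\eta\rfloor}\|\le V^{-K_0},\qquad
\Big\|\frac{d\theta}{dt}+\Lambda\nabla\mathcal L(\theta)\Big\|\le V^{-K_0}\quad\text{a.e.}
$$

The proof is in Appendix B. It rests on two facts. Gradients of distinct circuit entries are nearly orthogonal at initialization, and a small change in the weights produces a large change in the circuits.

**Remark 3.2 (This is not a kernel regime).** Only the map from weights to circuits is linearized. The map (1) from circuits to predictions stays fully nonlinear. In the next section attention goes from uniform to nearly one-hot, and the model reaches a loss that its linearization cannot reach (Remark 4.2).

## 4 The Transition from Random Initialization to an Induction Head

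### 4.1 Setups

**Induction task.** The context $x_1,\dots,x_N$ is a uniformly random list of distinct tokens. An index $j\in[N]$ is drawn uniformly, and the query is $x_{N+1}=x_j$. The label is $x_{j^+}$, where $j^+=j+1$ for $j<N$ and $N^+=1$.

The last convention makes the label's position uniform, so that position alone gives no shortcut. We call the prompts with $j<N$ *induction prompts*. They have probability $1-1/N$.

**Model and regime.** We take $L=2$ and $H=1$. The two layers have the same form and the same initial distribution. Fix $K_0\ge4$, and assume

$$
N^4\le V\le N^{K_0},\qquad V^K\le\alpha\le\sqrt D,\qquad \sigma\alpha\le V^{-K}\sqrt D,\qquad\eta\le V^{-K}. \tag{3}
$$

This covers the usual scaling $\alpha=\sqrt D$ with small $\sigma$. It also covers $\sigma=1$ with $\alpha=D^{1/4}$. In both cases $D$ and $1/\eta$ can be polynomial in $V$.

Put $\lambda_\gamma=(1+3\sigma^2)/4$ and $\lambda_\beta=(1+5\sigma^2)/4$, and define

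$$
T_\star=\sqrt{\frac{\pi}{2\lambda_\beta\lambda_\gamma}}\;VN,\qquad T_{\rm w}=\frac{V\log V}{\lambda_\gamma}.
$$

### 4.2 Four-Phase Dynamics

**Theorem 4.1 (SGD forms an induction head).** *For every $K_0\ge4$ there is a $K$ such that, under (3) and for large $N$, the following holds with probability at least $1-1/V$. There are times*

$$
T_{\rm I}=\Theta\Big(\frac{V^{3/4}N^{3/2}}{\sqrt{\log N}}\Big),\qquad T_{\rm II}=(1+o(1))T_\star,\qquad T_{\rm III}=T_{\rm II}+(1+o(1))T_{\rm w}
$$

*with these properties.*

- ***Phase I (previous-token head).*** *Throughout $[T_{\rm I},T_{\rm III}]$, on every prompt, every position $s\ge2$ puts first-layer attention at least $1-1/N$ on position $s-1$. Until a constant fraction of $T_{\rm I}$, the average of these weights is $o(1)$.*

- ***Phase II (plateau).*** *For $t\le T_{\rm II}$ the loss is $(1-o(1))\log V$. For fixed $\delta>0$ and $t\le(1-\delta)T_\star$, the loss is $\log V+O_\delta(1/N)$, and every second-layer attention weight of the query is $O_\delta(1/N)$.*

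- ***Phase III (emergence).*** *Throughout $[T_{\rm II},T_{\rm III}]$, on every induction prompt, the query puts second-layer attention $1-o(1)$ on position $j+1$. Uniformly on this interval,*
$$
\frac{\mathcal L(t)}{\log V}=1-\frac{t-T_{\rm II}}{T_{\rm w}}+o(1).
$$

- ***Phase IV (convergence).*** *At time $T_{\rm III}$, on every induction prompt, the model gives the label probability $1-O((\log V)^{-1/2})$. The loss is $O((\log V)^{-1/2})$ for all $t\in[T_{\rm III},V^{K_0}]$.*

The drop in loss takes a fraction $\Theta(\log N/N)$ of the time spent waiting for it. The proof identifies two mechanisms behind this picture.

- **Positions are learned before tokens.** Each position bias is shared by all tokens, while the gradient of a token circuit is spread over $V$ diagonal entries. The previous-token head therefore forms early, with $T_{\rm I}/T_\star=O(N^{-1/2})$, and leaves no visible trace in the loss.

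- **The plateau ends in a finite-time blow-up.** Let $\beta$ be the strength of the matching circuit and $\gamma$ that of the copying circuit. After Phase I,
$$
VN\frac{d\gamma}{dt}\approx\lambda_\gamma e^\beta,\qquad VN\frac{d\beta}{dt}\approx\lambda_\beta\gamma e^\beta .
$$
Hence $\beta\approx\lambda_\beta\gamma^2/(2\lambda_\gamma)$, and the solution escapes to infinity at time $T_\star$. Only the softmax normalization stops it. In the model of Wang et al. (2024), the plateau grows logarithmically as the initialization shrinks. Here its length does not depend on how close to zero the circuits start.

**Remark 4.2 (Attention must be learned).** Linearizing (1) at $\theta=0$ freezes attention at the uniform pattern. The loss is then convex, so its infimum is approached by circuits that are invariant under relabeling tokens. For such circuits the logits of the context tokens are $\gamma_0e_j+u$, with $u$ independent of $j$. By Jensen's inequality,
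$$
\ell\ge\log(N-1)+\frac1{N-1}\sum_{t\ne j}u_t-u_{j^+}.
$$
Averaging over $j$ gives $\mathcal L\ge\log(N-1)$.

**Proof idea.** Theorem 3.1 reduces SGD to a perturbed gradient flow. Its relabeling-invariant part has nine scalar circuits and $2N$ biases. We first show that the bias for offset one wins a race against all other biases, by a factor $\log N$. A maximum principle then keeps the second-layer biases balanced, although their learning rate is of order $V$ times that of the scalars. Finally, the negative curvature in the non-invariant directions integrates to $O(\log V)$, so asymmetric errors grow only polynomially. Appendix C gives the details.

## 5 Conclusion

We showed that the circuits of a wide attention-only transformer follow a disentangled gradient flow. We used this to prove that plain SGD on all weights builds an induction head, and to compute when it does so.

The results have limits. The model has no feed-forward or normalization layers, and the polynomial exponents are not optimized. The weights move little in norm, so the mean-field scaling $\alpha=O(1)$ is not covered. Theorem 4.1 treats one head per layer, a large vocabulary and a loss at the last position. Theorem 3.1 allows any fixed depth and number of heads, and may serve as a starting point for in-context $n$-grams and multi-hop circuits.

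# Appendix

## A Related Works

**Training dynamics of induction heads.** Bietti et al. (2023) explain the circuit through a few sequential gradient steps. They use nearly orthogonal random embeddings and a frozen random value map, and this near-orthogonality is also the intuition behind Theorem 3.1. Nichani et al. (2024) and Chen et al. (2024) prove convergence on Markov data for reduced models trained in stages. The disentangled architecture goes back to Friedman et al. (2023). Reddy (2024) uses a three-parameter phenomenological model to attribute abrupt learning to nested softmax nonlinearities.

**Comparison with Wang et al. (2024).** Their four-phase theorem is our starting point. Their target mixes a 4-gram with an induction component, whereas ours is a pure induction task. We remove the scalar reparameterization, the preassigned roles of the heads, the layerwise schedule and the approximation of the softmax denominator.

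**Comparison with symmetry reductions.** Musat et al. (2025) prove that population training of a disentangled model from zero stays in a 19-dimensional subspace. They determine the emergence time when only three coordinates are trained, and in that model the previous-token head forms last. Musat et al. (2026) construct invariant manifolds for many tasks, assuming merged query–key matrices and fixed orthogonal value maps. They study attraction to these manifolds empirically.

Gibson et al. (2026) use token symmetry and relative biases to obtain essentially the parameterization (6) below, with a different readout. They observe numerically that two attention parameters dominate, and develop an effective theory for those two. The symmetry reduction is due to these works. We add a proof that SGD on the standard model follows it, and control of all its coordinates.

**Wide networks.** Linearization around initialization is classical (Jacot et al., 2018; Chizat et al., 2019). Du and Hu (2019) apply it to a single product of matrices. We apply it to all the overlapping products in a transformer and leave the softmaxes intact. Hron et al. (2020) and Bordelon et al. (2024) study kernel and mean-field limits of attention. Vashisht and Ramaswamy (2026) study how factorization changes the effective circuit rates in a single layer.

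## B Proofs in Section 3

Constants in this appendix depend on $L$ and $H$. Let $\mathbf W$ collect all weights, and write $\theta=\alpha\Psi(\mathbf W)$. The polynomial map $\Psi$ does not depend on $\alpha$. Let $J$ be its Jacobian.

**Lemma B.1.** *Let $D\ge V$. With probability $1-O(V^{-2}+V^2D^{-1/2})$, at initialization all weight matrices have operator norm at most 3, and*
$$
\|\theta_0\|\le V^2\sigma\alpha/\sqrt D,\qquad \|JJ^\top-\Lambda\|_{\rm op}\lesssim V^2D^{-1/4}.
$$

*Proof.* The operator norm bound is the standard one for Gaussian matrices. For the rest, factor $\sigma$ out of $W_Q^h$ and $W_U$.

Call a column of $W_E$ or a row of $W_U$ an *end vector*. A *word* is a product of square weight matrices and their transposes. It is *reduced* if no letter is adjacent to its own transpose. For reduced words $\mathsf w,\mathsf w'$ of bounded length and end vectors $g,g'$, we claim that

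$$
\mathbb E\big|\langle \mathsf wg,\mathsf w'g'\rangle-\mathbb I\{\mathsf w=\mathsf w',\,g=g'\}\big|^2\lesssim1/D. \tag{4}
$$

The variance is $O(1/D)$ by the Gaussian Poincaré inequality, because the operator norms have bounded moments. The mean vanishes unless $g=g'$. In that case it equals $D^{-1}\mathbb E\operatorname{tr}(\mathsf w^\top\mathsf w')$.

Expand this trace of $m$ letters by Wick's formula. Each pairing glues the $m$-cycle of indices into a connected graph with $m/2$ edges, and contributes $D^{\#\text{vertices}-m/2-1}$. The contribution is 1 for a tree and at most $1/D$ otherwise. In a tree, a leaf other than the base vertex gives two adjacent paired letters that are transposes of each other. Since both words are reduced, these letters lie at their junction. Delete them and repeat. A tree pairing therefore exists only when $\mathsf w=\mathsf w'$, and it is then unique. This proves (4).

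By Chebyshev's inequality, all $O(V^2)$ deviations in (4) are at most $D^{-1/4}$ with the stated probability.

Apart from the biases, each entry of $\Psi$ is $\sigma(2L)^{-k/2}g^\top\mathsf wg'$ with $\mathsf w$ reduced. Either $\mathsf w$ is nonempty or $g\ne g'$. So (4) and Markov's inequality give the bound on $\theta_0$.

The gradient of such an entry is a sum over its factors, counting the two end vectors. Marking a square factor gives an outer product of two vectors of the form $\mathsf wg$. Marking an end vector gives one such vector. By (4), two of these terms have inner product $O(D^{-1/4})$ unless the two marked products coincide, possibly after transposition.

Transposition is impossible, since each circuit either starts with a row of $W_U$ or contains $W_Q^\top W_K$ in that order. So only identical terms contribute. Marking $W_Q$ or $W_U$ contributes $(2L)^{-k}$, and marking any other factor contributes $\sigma^2(2L)^{-k}$. An output circuit has $2k+2$ factors and a query–key circuit has $2k+4$. Thus $JJ^\top-\Lambda$ has entries $O(D^{-1/4})$, and its dimension is $O(V^2)$. ∎

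**Proof of Theorem 3.1.** All $y_s^\pi$ are probability vectors. Hence the derivatives in $\theta$, up to order three, of $\ell$, the logits and the attention weights are bounded by $(V(2+\|\theta\|))^{O(1)}$.

Work on the event of Lemma B.1. Stop at the first step where $\|\theta_n\|>V^{K_0+3}$, or $\|\mathbf W_n-\mathbf W_0\|>1$, or $n\eta>V^{K_0}$. Write $\mathrm{poly}$ for a power of $V$ whose exponent does not depend on $K$.

Before stopping, the first two derivatives of $\Psi$ are $O(1)$, and the sample gradient $g_n=\nabla_\theta\ell$ has norm at most $\mathrm{poly}$. The update is $\mathbf W_{n+1}=\mathbf W_n-(\eta/\alpha)J^\top g_n$. So the weights move by at most $\mathrm{poly}/\alpha$ in total. Taylor's formula and Lemma B.1 give

$$
\|\theta_{n+1}-\theta_n+\eta\Lambda g_n\|\le\eta\,\mathrm{poly}\cdot(D^{-1/4}+\alpha^{-1}).
$$

Consider the stopped martingale $Y_n=\eta\sum_{i<n}(g_i-\nabla\mathcal L(\theta_i))$. By Doob's inequality, $\max_n\|Y_n\|\le\eta^{1/4}$ except with probability $\mathrm{poly}\cdot\eta^{1/2}$. Set $\theta(n\eta)=\theta_n+\Lambda Y_n$ and interpolate linearly. For large $K$, both inequalities of the theorem hold up to the stopping time.

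Finally, put $\xi=d\theta/dt+\Lambda\nabla\mathcal L(\theta)$. Then

$$
\frac{d\mathcal L}{dt}\le-c\Big\|\frac{d\theta}{dt}\Big\|^2+C\|\xi\|^2. \tag{5}
$$

Since $\mathcal L\ge0$ and $\mathcal L(\theta_0)\lesssim V^2$, this gives $\|\theta(t)\|\lesssim V^2+V\sqrt t$. Neither norm condition can therefore cause the stop. ∎

## C Proofs in Section 4

Constants now depend only on $K_0$. Note that $\log V\asymp\log N$.

### C.1 The Symmetric System

Relabeling tokens conjugates all nine circuit matrices by a permutation matrix and preserves $\mathcal L$. Let $\mathsf P$ be the orthogonal projection onto the invariant parameters.

An invariant matrix has the form $xI+x'\mathbf 1\mathbf 1^\top$. The coefficient $x'$ shifts all inputs of a softmax equally, so it has no effect. We name the coefficients $x$ as follows:

- $a$ for the first-layer query–key circuit;
- $\beta_{00},\beta,\beta_{10},\beta_{11}$ for the second-layer circuits $M_{\emptyset,\emptyset},M_{\emptyset,1},M_{1,\emptyset},M_{1,1}$;
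- $\gamma_0,\gamma_1,\gamma,\gamma_3$ for $\Gamma_\emptyset,\Gamma_1,\Gamma_2,\Gamma_{12}$.

Put $\nu=(a,\beta_{00},\beta_{10},\beta_{11})$. By (2), $\beta$ has rate $\lambda_\beta$, both $\gamma$ and $\gamma_1$ have rate $\lambda_\gamma\le\lambda_\beta$, and $\gamma_3$ has rate $\lambda_3\le\frac38\lambda_\gamma$.

Let $r_k$ be the first-layer biases, $w_k=e^{r_k}$, and $\bar w_m=w_1+\dots+w_m$. Let $\rho_s$ be the second-layer bias from the query to position $s$.

First-layer attention within the context is $A_{st}=w_{s-t}/\bar w_{s-1}$ for $t<s\le N$, with $A_{11}=1$ and all other entries zero. The query's attention vectors $c^j$ and $B^j$ in the two layers, and the logits of the context tokens, are

$$
\begin{aligned}
c^j_t&\propto w_{N+1-t}\,e^{a\mathbb I\{t=j\}},\\
B^j&=\mathrm{sm}\big(\rho+\beta Ae_j+\beta_{00}e_j+\beta_{10}c^j+\beta_{11}Ac^j\big),\\
z^j&=\gamma_0e_j+\gamma_1c^j+\gamma B^j+\gamma_3A^\top B^j .
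\end{aligned}\tag{6}
$$

The other $V-N$ logits are zero.

Put $\kappa=V-1=\|I-\mathbf 1\mathbf 1^\top/V\|_F^2$ and $\tau=t/\kappa$. A dot denotes $d/d\tau$. On the invariant parameters, the flow of Theorem 3.1 becomes

$$
\dot x=-\lambda_x\partial_x\mathcal L\ \text{ for the nine scalars},\qquad \dot r=-\kappa\nabla_r\mathcal L,\qquad\dot\rho=-\kappa\nabla_\rho\mathcal L. \tag{7}
$$

In Sections C.2 and C.3 we study any Lipschitz curve whose coordinates start within $V^{-10}$ of zero and satisfy (7) with errors at most $V^{-10}$. We call these errors *noise*. Estimates at time $\tau$ use the noise bound only up to $\tau$. Section C.4 shows that $\mathsf P\theta$ is such a curve.

Let $f_j=z^j_{j^+}$ be the label's logit, and let $1-\omega_j$ be its probability. Whenever the other logits are $O(1)$, for any parameter,

$$
-\partial\mathcal L=\frac1N\sum_j\omega_j\,\partial f_j+O\Big(\frac1{NV}\sum_j\|\partial z^j\|_1\Big),\qquad
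\omega_j=\frac{1+o(1)}{1+e^{f_j}/V},\qquad 1-\omega_j\lesssim\frac{e^{f_j}}V. \tag{8}
$$

Since $j\mapsto j^+$ is a bijection, we also have the identity

$$
\sum_jf_j=\gamma_1+\gamma+\gamma_3\quad\text{for all }r,\rho,\text{ when }\beta=0\text{ and }\nu=0. \tag{9}
$$

### C.2 Optimization Dynamics in Phase I

**Lemma C.1.** *Let $\bar\tau=N^{3/2}V^{-1/4}(\log N)^{-1/2}$. There is a time $\tau_1\asymp\bar\tau$ at which*

$$
w_1\asymp N^{9/4},\quad e^{\rho_1}\asymp N^{-1/4},\quad \beta\asymp N^{5/8}V^{-1/2},\quad|\nu|\lesssim V^{-1/2},
$$

*and each of $\gamma_1,\gamma,\gamma_3$ equals $(1+o(1))\tau_1/N$ times its rate. On $[0,\tau_1]$, all nine scalars and all $r_k,\rho_s$ with $k,s\ge2$ are $o(1)$, and $\rho_1\le o(1)$. Moreover, $w_1=O(1)$ until time $\Omega(\bar\tau)$.*

*Proof.* We argue while the following conditions hold, and show that none of them becomes tight:

- $|r_k|,|\rho_s|\le1$ for $k,s\ge2$, and $r_1\ge-1$, $\rho_1\le1$;
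- the four output scalars have modulus at most 1, and $|\beta|+|\nu|\le N^{-4/3}$;
- $\tau\le C_0\bar\tau$, for a large constant $C_0$.

By (8), each of $\gamma_1,\gamma,\gamma_3$ has velocity $(1+o(1))/N$ times its rate, and $\dot\gamma_0=O(1/V)$. All four therefore stay $o(1)$. Until time $\tau_0=1/V$, the biases move by $o(1)$. On that initial interval, the estimates below are understood up to an additive $O(V^{-9})$.

**Step I. Expansion in $(\beta,\nu)$.** Let $b=\mathrm{sm}(\rho)$ and $\mu=A^\top b$, and let $c$ be $c^j$ at $a=0$. Write $[u,v]=N\sum_ju_jv_{j^+}$ and $w=w_1$. Define

$$
F_1=\sum_{m<N}Nb_{m+1}\frac{w}{\bar w_m},\qquad F_2=\sum_{m<N}Nb_{m+1}\frac{\sum_{k<m}w_kw_{k+1}}{\bar w_m^2}.
$$

The constant term of $\sum_jf_j$ is given by (9). Differentiating (6) shows that $N$ times its linear term is

$$
\beta\big\{\gamma(F_1-[\mu,b])+\gamma_3(F_2-[\mu,\mu])\big\}
+\beta_{00}\big\{\gamma_3(Nb_NA_{N1}-[b,\mu])-\gamma[b,b]\big\}-a\gamma_1[c,c]. \tag{10}
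$$

Every derivative, up to order three, of an attention weight is at most a constant times that weight. Also $\sum_j(c+b+\mu)_{j^+}=3$. So the remainder has derivatives $O(\gamma(|\beta|+|\nu|))$ in $(\beta,\nu)$ and $O(\gamma(|\beta|+|\nu|)^2)$ in each bias. For all these parameters, dropping the error in (8) and setting $\omega_j=1$ costs $O(\gamma/V)$.

**Step II. Sizes of the terms in (10).** Put $\chi=N/(N+w)$. We have $\bar w_m\asymp w+m$ and $\mu_j\lesssim(1+\log(N/j))/N$. Hence the brackets and $Nb_NA_{N1}$ are $O(1)$.

Their derivatives in any $r_k$ are $O(\chi)$. For $w\le N$, this follows from $|\partial A_{st}|\le A_{st}$ and $|\partial c_t|\le c_t$. For $w\ge N$, use $\|\partial\mu\|_1\lesssim\chi$ and $\|\mu\|_\infty\lesssim1/N$, and note that $[c,c]$ and $A_{N1}$ are themselves $O(\chi)$. Their derivatives in any $\rho_s$ are $O(\log N/N)$, since $\|\partial b\|_1,\|\partial\mu\|_1\lesssim1/N$.

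For the two main terms, direct calculation gives

$$
F_1\asymp w\log(1+N/w)\gtrsim\log N,\qquad 0\le F_2\lesssim F_1,
$$

$$
\partial_{r_1}F_1\asymp\sum_{m<N}\frac{w(m-1)}{(w+m)^2}\asymp Q(w):=\begin{cases}w(1+\log(N/w)),&w\le N,\\ N^2/w,&w\ge N.\end{cases}
$$

Every other $r_k$-derivative of $F_1$ or $F_2$ is $O(\sum_{m<N}w/(w+m)^2)=O(\chi)$. Note that $Q(w)\gtrsim\chi\log N$. Finally, with $A_{1,0}=0$,

$$
\partial_{\rho_s}F_1=Nb_s(A_{s,s-1}-F_1/N)=-Nb_1\mathbb I\{s=1\}+O(\chi+1/N),\qquad\partial_{\rho_s}F_2=O(\chi).
$$

**Step III. The race between the biases.** Steps I and II give

$$
\dot\beta\asymp\gamma F_1/N^2,\qquad|\dot\nu|\lesssim\gamma/N^2. \tag{11}
$$

For $\tau\ge\tau_0$ it follows that $\beta\gtrsim\tau^2\log N/N^3$ and $|\nu|\lesssim\tau^2/N^3\lesssim\beta/\log N$.

Define a clock by $dS=\kappa\gamma\beta N^{-2}d\tau$ and $S(\tau_0)=0$. Let $\tau_1$ be the time at which $S=N^{1/4}$, and consider only $\tau\le\tau_1$. For $k,s\ge2$,

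$$
dr_1=\Theta(Q(w))\,dS,\qquad dr_k,\ d\rho_s=O(\chi)\,dS,\qquad d\rho_1=\big(-\Theta(e^{\rho_1})+O(\chi)\big)\,dS,
$$

each up to an error $O(N^{-1/3}dS+\gamma\,d\tau)$. Because $V\ge N^4$, this error integrates to $O(N^{-1/12}+C_0^2/\log N)=o(1)$.

Thus $r_1=\hat r+o(1)$, where $\hat r$ starts at zero and $d\hat r\asymp Q(e^{\hat r})\,dS$. The quantity $e^{\hat r}$ reaches $N$ by

$$
S\lesssim\int_0^{\log N}\frac{e^{-r}\,dr}{1+\log N-r}\lesssim\frac1{\log N}.
$$

After that, $d(e^{\hat r})\asymp N^2dS$. Therefore $\int\chi\,dS=O(1/\log N)$. This gives $r_k,\rho_s=o(1)$ for $k,s\ge2$, as well as $\rho_1\le o(1)$ and $e^{-\rho_1}\asymp1+S$. At $S=N^{1/4}$ we get $w\asymp N^{9/4}$.

**Step IV. The size of $\beta$ and the elapsed time.** Put $\hat\beta=\sqrt\kappa\,\beta$, so that $\hat\beta(\tau_0)=o(1)$. By (11), $\hat\beta\,d\hat\beta\asymp F_1\,dS$.

While $e^{\hat r}\le N$, we have $F_1\asymp Q$, so $\hat\beta^2-\hat\beta(\tau_0)^2\asymp\hat r$. Afterwards $F_1\asymp N$. Hence $\hat\beta\lesssim N^{5/8}$, and this order is attained at $S=N^{1/4}$. In particular $\beta\lesssim N^{-11/8}=o(N^{-4/3})$.

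Since $\gamma\asymp\tau/N$, equation (11) also gives

$$
\sqrt\kappa\,(\tau^2-\tau_0^2)/N^3\asymp\int d\hat\beta/F_1 .
$$

While $e^{\hat r}\le N$, we have $F_1\gtrsim\sqrt w\log N\gtrsim e^{\Omega(\hat\beta^2)}\log N$. The integral is therefore $O(1/\log N+N^{-3/8})$. It is already $\Omega(1/\log N)$ when $\hat r=1$.

So $\hat r$ reaches 1 at time $\Theta(\bar\tau)$, and $\tau\lesssim\bar\tau$ throughout, with a constant independent of $C_0$. Choosing $C_0$ large closes the argument. ∎

### C.3 Optimization Dynamics in Phases II–IV

Put $\tau_\star=N\sqrt{\pi/(2\lambda_\beta\lambda_\gamma)}$. Let $\tau_3$ be the earlier of $1.02\,\tau_\star$ and the first time that $\gamma=\log V+\frac12\log\log V$. Write $P_j=B^j_{j+1}$ for $j<N$, and

$$
\mathrm{osc}=\max_{s\ge2}e^{-\rho_s}-\min_{s\ge2}e^{-\rho_s}.
$$

**Lemma C.2.** *The following hold on $[\tau_1,\tau_3]$:*

*(a) $w_1\ge N^{11/5}$, and $|r_k|\le1$ for $k\ge2$;*

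*(b) $e^{\rho_1}\le N^{-1/5}$, $|\rho_s|\le4$ for $s\ge2$, and $\mathrm{osc}\le0.95$;*

*(c) $\beta\ge(N/V)^{1/2}$, $e^\beta\le N\log^3V$, and $|\nu|\le\beta N^{-1/2}$;*

*(d) $\gamma\ge V^{-1/2}$, $|\gamma_0|\le1$, $0\le\gamma_1\le\min(2\gamma,1.3)$, and $0\le\gamma_3\le\min(0.4\gamma,1)$.*

*Moreover,*

$$
\dot\gamma=(1+o(1))\frac{\lambda_\gamma}N\sum_{j<N}\omega_jP_j,\qquad
\dot\beta=(1+o(1))\frac{\lambda_\beta\gamma}N\sum_{j<N}\omega_jP_j(1-P_j). \tag{12}
$$

*Proof.* By Lemma C.1, conditions (a)–(d) hold strictly at $\tau_1$. We assume them up to some time and show that they remain strict.

Define

$$
v_k=\frac{w_k}{w_1}\ \ (k\ge2),\quad\varepsilon=\sum_{k\ge2}v_k,\quad E=e^\beta-1,\quad p=\frac{e^\beta}{N+e^\beta},\quad G=\gamma p.
$$

Then $v_k\asymp\varepsilon/N$, $\varepsilon\lesssim N^{-6/5}$, and $\gamma/V\lesssim N^{-3/2}\beta G$. From now on let $b=\mathrm{sm}(\rho+\beta_{10}e_N)$. We have $b_s\asymp1/N$ for $s\ge2$ and $b_1\lesssim N^{-6/5}$.

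Call a pair $(j,s)$ *boosted* if $s=j+1$ or $s=j=1$. These are the pairs with $A_{sj}=1$ at $v=0$. Up to a factor $1+\tilde O(N^{-1/2})$, the weight $B^j_s$ is proportional to $b_se^\beta$ for boosted pairs and to $b_s$ otherwise. Hence

$$
P_j\asymp p,\quad1-P_j\asymp1-p=\tilde\Omega(1),\quad\max_jB^j_s\lesssim Nb_sp,\quad\sum_jB^j_s\lesssim Nb_s. \tag{13}
$$

For unboosted pairs, $\tilde\Omega(b_s)\le B_s^j\le(1+o(1))b_s$.

All logits other than the label's are $O(1)$, so (8) applies. Also $0\le f_j\le\gamma+O(1)$, so $\omega_j=\tilde\Omega(1)$.

Call a time *early* if $E\le\sqrt N$ and *late* otherwise. At early times $f_j=O(1)$ and $\omega_j=1-O(1/V)$. At late times $p\gtrsim N^{-1/2}$.

**Step I. Derivative bounds.** Put $q^j_s=\gamma\mathbb I\{s=j^+\}+\gamma_3A_{s,j^+}$. Then

$$
f_j=\gamma_1c^j_{j^+}+\langle B^j,q^j\rangle,\qquad\partial_{\rho_s}f_j=B^j_s\big(q_s^j-\langle B^j,q^j\rangle\big). \tag{14}
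$$

Let $\partial$ be any mixed derivative of order at most three in $(v,\beta,\nu)$, possibly of order zero. The matrix $|\partial A|$ has bounded row and column sums. The vectors $|\partial c^j|$ are dominated by one vector of bounded $\ell_1$ norm. The scores have derivatives $\tilde O(1)$, so $|\partial B^j_s|=\tilde O(B_s^j)$. By (13) and (14),

$$
\frac1N\sum_j|\partial f_j|=\tilde O(G),\qquad\frac1N\sum_j|\partial\partial_{\rho_s}f_j|=\tilde O(Gb_s). \tag{15}
$$

These bounds also hold after any of $v,\beta,\nu$ is scaled toward zero.

Let $\Phi=N^{-1}\sum_j\omega_jf_j$, with each $\omega_j$ frozen at its current value. At the same points,

$$
\partial_{v_k}\Phi,\ \partial_{v_k}\partial_{v_l}\Phi=\tilde O(\beta G),\qquad\partial_{v_k}\partial_{\rho_s}\Phi=\tilde O(\beta Gb_s). \tag{16}
$$

For $\beta\ge1$ this follows from (15). For $\beta\le1$ we have $\omega_j=1-O(\beta)$, so we may replace $\omega_j$ by 1. The derivatives then vanish at $(\beta,\nu)=0$ by (9). Integrating (15) from that point gives (16).

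The error term in (8) is $\tilde O(\gamma\varepsilon/V)$ for $r_1$, $\tilde O(\gamma v_k/V)$ for $r_k$ with $k\ge2$, and $O(\gamma b_s/V)$ for $\rho_s$. So (15) gives $|\dot r_1|=\tilde O(VN/w_1)$ and $|\dot\rho_1|=\tilde O(Ve^{\rho_1}/N)$, up to noise. Integrating for time $O(N)$ yields

$$
w_1\le V^2,\qquad e^{-\rho_1}\le V^2. \tag{17}
$$

By (c), (d) and (17), the noise is smaller than the error terms in all the velocity estimates below. We no longer display it.

**Step II. The scalars.** We have $\partial_\gamma f_j=B^j_{j^+}$. For $j<N$,

$$
\partial_\beta f_j=\operatorname{Cov}_{B^j}(Ae_j,q^j)=\gamma P_j\big(1-P_j+O(N^{-1/5})\big)+O(G/N).
$$

Also $\partial_\beta f_N=0$. With (8), this proves (12). In particular $\dot\beta=\tilde\Omega(G)$, and $\dot\gamma\ge(1-o(1))\lambda_\gamma/N$ at both early and late times.

The sum $\sum_j(A^\top B^j)_{j^+}$ involves only unboosted pairs, so it lies between $\tilde\Omega(1)$ and $1+o(1)$. Also $\sum_jc^j_{j^+}=1+o(1)$. Thus

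$$
0<\dot\gamma_1\le(1+o(1))\lambda_\gamma/N,\qquad0<\dot\gamma_3\le(1+o(1))\lambda_3/N,\qquad\dot\gamma_0=O(1/V).
$$

Since $\lambda_3\le\frac38\lambda_\gamma$ and $1.02\lambda_\gamma\tau_\star/N\le1.02\sqrt{\pi/2}<1.28$, condition (d) stays strict.

Next we show that $|\dot\nu|=\tilde O(G/N)$. There are three kinds of contribution:

- $\partial_{\beta_{00}}f_j=O(GB^j_j)$, and $B^j_j$ has average $O(1/N)$.
- The derivatives of the second-layer scores in $a,\beta_{10},\beta_{11}$ are dominated by one vector of bounded $\ell_1$ norm. The second bound in (15) covers them.
- The direct effect of $a$ on $f_j$ is $-\gamma_1c^j_jc^j_{j^+}$, which has average $O(\gamma\varepsilon/N)$.

Therefore $|\nu|\le|\nu(\tau_1)|+\tilde O(\beta/N)=o(\beta N^{-1/2})$.

Finally, (12) and (13) give $(1+e^\beta/N)\,d\beta\asymp\gamma\,d\gamma$. Hence $\beta=O(1)$ while $\gamma\le1$, and

$$
\beta+e^\beta/N\asymp\gamma^2\qquad\text{once }\gamma\ge1. \tag{18}
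$$

So (c) stays strict. When $\gamma\ge(\log V)^{3/4}$, we have $\beta=o(\gamma^2)$, and (18) implies

$$
e^\beta\asymp N\gamma^2,\qquad1-P_j\asymp\gamma^{-2},\qquad f_j=\gamma+\gamma_1\mathbb I\{j=N-1\}+o(1)\quad(j<N). \tag{19}
$$

**Step III. The previous-token head persists.** We have $\partial_{r_1}\Phi=-\sum_kv_k\partial_{v_k}\Phi$. By (15) and (16), evaluating the partial derivatives at $v=0$, $\nu=0$ changes this sum by $\tilde O(N^{-1/2}\varepsilon\beta G)$.

Let $\delta$ denote the derivative at that point in the direction $v$, and put $\varepsilon_m=v_2+\dots+v_m$. Then $\delta A_{s,s-1}=-\varepsilon_{s-1}$, and $\delta A_{st}=v_{s-t}$ for $t\le s-2$. Moreover,

$$
\delta f_j=\gamma_1\,\delta c_{j^+}+\gamma_3\sum_sB^j_s\,\delta A_{s,j^+}+\beta\operatorname{Cov}_{B^j}(\delta A\,e_j,q^j).
$$

The first two terms contribute $O(\gamma\varepsilon/N)$ to $\delta\Phi$. At late times this is $O(N^{-1/2}\varepsilon\beta G)$.

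At early times these two terms nearly cancel. They sum to zero over $j$ if we replace $\omega_j$ by 1 and $B^j$ by $b$, because $\delta c$ and each row of $\delta A$ sum to zero. Only unboosted pairs occur, so this replacement has relative error $O(1/V+E/N)=O(\beta p)$. Their contribution is then $O(\varepsilon\beta G/N)$.

The covariance vanishes for $j=N$. For $j<N$, the only possibly negative entry of $\delta A\,e_j$ is at $j+1$. So the covariance is at most $-\gamma P_j(1-P_j)\varepsilon_j+O(G\varepsilon/N)$, where the last term comes from $\gamma_3$.

Since $\varepsilon_j\asymp\varepsilon$ for $j\ge N/2$, we obtain

$$
\dot r_1=\tilde\Omega(\kappa\varepsilon\beta G)>0.
$$

By (16), $|\dot r_k|=\tilde O(\dot r_1/N)$ for $k\ge2$. By (17), these biases move by $o(1)$ in total. So (a) stays strict.

**Step IV. A maximum principle for the second-layer biases.** The loss is unchanged by a common shift of $\rho$. Thus $\sum_s\rho_s$ is conserved up to noise. By (17), the mean of $\rho_2,\dots,\rho_N$ is $o(1)$.

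Put $u_s=e^{-\rho_s}$. It follows that $\min_{s\ge2}u_s\le1+o(1)$ and $\max_{s\ge2}u_s\ge1-o(1)$. With $\mathrm{osc}\le0.95$, this gives $|\rho_s|<3.1$ for $s\ge2$.

At $v=0$ we have $B^j_s=b_sk^j_s/Z_j$, where $k^j_s=\exp(\beta A_{sj}+\beta_{00}\mathbb I\{s=j\})$ and $Z_j=1+Eb_{j^+}+O(N^{-6/5}E)$. By (14), at this point $N\partial_{\rho_s}\Phi=b_s(g_s-\bar g)$, with

$$
g_s=\sum_j\frac{\omega_j}{Z_j}\Big(k^j_sq^j_s-(k^j_s-1)\langle B^j,q^j\rangle\Big),\qquad\bar g=\sum_sb_sg_s .
$$

Put $R=\gamma e^\beta E/N$. Then $\beta G\le R$ and $\gamma E/N\le R=\tilde O(\gamma E)$. Using (16) to return to the actual $v$, we get

$$
\dot\rho_s=\frac{\kappa b_s}N\big(g_s-\bar g+\tilde O(N^{-1/5}R)\big). \tag{20}
$$

For $s\ge2$, only $j=s-2,s-1,s$ contribute to $g_s$, where $j=0$ means $j=N$. The last of these contributes $O(|\nu|G)$. With $b_{N+1}=0$,

$$
g_s=\omega_{s-1}\frac{\gamma e^\beta-\gamma_3Eb_{s+1}}{(1+Eb_s)^2}+\frac{\omega_{s-2}\,\gamma_3}{1+Eb_{s-1}}+\tilde O(N^{-1/5}R). \tag{21}
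$$

We simplify (21) in two cases.

- *Case 1: $\gamma\le\frac12\log V$.* Here $1-\omega_j$ is $O(1/V)$ at early times and $O(N^{-2})$ at late times. So every $\omega_j$ in (21) may be replaced by 1 within the stated error.
- *Case 2: $\gamma>\frac12\log V$.* By (19), $g_s=(1+o(1))\,\omega_{s-1}\gamma/(Eb_s^2)=\tilde\Theta(R)$. Any two of $\omega_1,\dots,\omega_{N-1}$ have ratio at most $e^{1.3}+o(1)<3.7$.

In both cases, $g_s-g_{s'}=\tilde O(R)$ for $s,s'\ge2$.

For $s=1$, only $j=N$ and $j=1$ contribute, and the latter contribution is nonpositive. Hence

$$
\gamma+\gamma_3-O(\gamma E)\le g_1\le\gamma+\gamma_3+O(N^{-1/5}R).
$$

For $s\ge2$, equation (21) gives $g_s=\gamma e^\beta+\gamma_3+o(\gamma E)$ at early times and $g_s=\tilde\Theta(\gamma E)$ at late times. Therefore $g_s-g_1$ is positive and $\tilde\Theta(\gamma E)$. By (20), $\dot\rho_1<0$.

It also follows that $g_s-\bar g=\tilde O(R)$ for $s\ge2$. The product $u_sb_s$ is independent of $s$, apart from a factor $e^{\beta_{10}}=1+\tilde O(N^{-1/2})$ at $s=N$. So there is a positive factor $\vartheta$, common to all $s\ge2$, with

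$$
\dot u_s=-\vartheta\big(g_s-\bar g+\tilde O(N^{-1/5}R)\big).
$$

Suppose that $\mathrm{osc}\ge0.94$. Let $s$ minimize and $s'$ maximize $u$ over $\{2,\dots,N\}$. Then $b_s/b_{s'}\ge1.93$. We claim that $g_{s'}-g_s=\tilde\Omega(R)$.

In Case 2 the claim follows from $1.93^2>3.72$. In Case 1, put $X=Eb_s=\tilde O(1)$ and $Y=Eb_{s'}\le X/1.93$. Every $Eb_t$ is at most $(1+o(1))X$, so (21) gives

$$
g_{s'}-g_s\ge\gamma e^\beta\Big[\frac1{(1+Y)^2}-\frac1{(1+X)^2}\Big]-(2+o(1))\gamma_3X-\tilde O(N^{-1/5}R).
$$

At early times $X=o(1)$, so the bracket is at least $0.96X$, while $2\gamma_3\le0.8\gamma$. At late times the bracket is $\tilde\Omega(X)$ and $e^\beta\ge\sqrt N$. Since $\gamma e^\beta X\asymp R$, the claim follows.

Hence $\dot u_{s'}-\dot u_s<0$ for every extremal pair, and $\mathrm{osc}$ cannot rise above $0.94$. So (b) stays strict. ∎

**Lemma C.3.** *The time $\tau_3$ is less than $1.02\,\tau_\star$. Let $\tau_2$ be the time at which $\gamma=(\log V)^{3/4}$. The symmetric system satisfies all claims of Theorem 4.1 up to $T_{\rm III}$, with $(T_{\rm I},T_{\rm II},T_{\rm III})=\kappa(\tau_1,\tau_2,\tau_3)$.*

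*Proof.* Phase I follows from Lemma C.1 and the bound $\varepsilon\lesssim N^{-6/5}$.

At early times $P_j=(1+o(1))e^\beta b_{j+1}=o(1)$. So (12) becomes

$$
N\dot\gamma=(1+o(1))\lambda_\gamma e^\beta,\qquad N\dot\beta=(1+o(1))\lambda_\beta\gamma e^\beta .
$$

Both variables are $o(1)$ at $\tau_1=o(N)$. Hence $\beta=(1+o(1))\lambda_\beta\gamma^2/(2\lambda_\gamma)+o(1)$. By dominated convergence, uniformly over early times,

$$
\tau=\frac N{\lambda_\gamma}\int_0^{\gamma(\tau)}e^{-\lambda_\beta x^2/(2\lambda_\gamma)}\,dx+o(N).
$$

With upper limit $\infty$, the main term equals $\tau_\star$. So $\gamma,\beta=O_\delta(1)$ for $\tau\le(1-\delta)\tau_\star$. For such $\tau$, all $B^j_s$ and the average of $f_j$ are $O_\delta(1/N)$. The loss on prompt $j$ is $\log V-f_j+O_\delta(1/V)$, which gives the sharp plateau estimate.

Early times end when $\gamma\asymp\sqrt{\log N}$, at time $(1+o(1))\tau_\star$. After that $\dot\gamma=\tilde\Omega(N^{-1/2})$. So $\gamma$ reaches $\log V+\frac12\log\log V$ within a further time $\tilde O(\sqrt N)$. Hence $\tau_2,\tau_3=(1+o(1))\tau_\star$. Before $\tau_2$ we have $f_j=o(\log V)$, which completes Phase II.

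On $[\tau_2,\tau_3]$, equations (8), (12) and (19) give $P_j=1-o(1)$ and

$$
\dot\gamma=\frac{(1+o(1))\lambda_\gamma}{1+e^\gamma/V},\qquad\mathcal L=(1+o(1))\log(1+Ve^{-\gamma})+O\Big(\frac{\log V}N\Big).
$$

Since $e^\gamma/V\le\sqrt{\log V}$, we get $\lambda_\gamma(\tau-\tau_2)=\gamma+o(\log V)$ and $\mathcal L=\log V-\gamma+o(\log V)$. This is Phase III. At $\tau_3$, both $\mathcal L$ and each $\omega_j$ with $j<N$ are $O((\log V)^{-1/2})$. ∎

### C.4 Proof of Theorem 4.1

It remains to control the part of $\theta$ that is not invariant.

**Lemma C.4.** *Along the symmetric trajectory on $[0,\tau_3]$, every unit direction $\Delta$ in the nine circuit matrices satisfies*

$$
\langle\Delta,\nabla^2\mathcal L\,\Delta\rangle\ge-\frac CV\Big(\frac1N+\mathbb I\{\tau\ge\tau_1\}(\dot\beta+\dot\gamma)\Big).
$$

*Proof.* Condition on $j$, and let primes denote derivatives along $\Delta$. Let $\zeta\in\mathbb R^V$ be the one-hot label minus the predicted distribution. Cross-entropy is convex in the logits, so $\ell''\ge-\langle\zeta,z''\rangle$.

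Write $(y^1,y^2,y^3)=(c^j,B^j,A^\top B^j)$ and $\gamma_2=\gamma$. Let $\Delta_i$ be the corresponding output blocks of $\Delta$. Then

$$
\langle\zeta,z''\rangle=\sum_{i=1}^3\sum_{t=1}^N\Big(2(\zeta^\top\Delta_i)_{x_t}(y^i_t)'+\gamma_i\zeta_{x_t}(y^i_t)''\Big). \tag{22}
$$

The derivatives of $y^i$ involve only the entries $(x_s,x_t)$ of the query–key blocks. Over the random tokens, such an entry of any block has $L^2$ norm at most $V^{-1/2}$ if $s=t$, and $O(1/V)$ otherwise.

Away from the label, $\zeta$ has entries $O(1/V)$ and norm $O(V^{-1/2})$. A random column of $\Delta_i$ has mean square norm at most $1/V$. Hence $(\zeta^\top\Delta_i)_{x_t}$ equals $\omega_j(\Delta_i)_{x_{j^+},x_t}$ plus a variable of $L^2$ norm $O(1/V)$.

Thus (22) is a quadratic form, with deterministic coefficients, in diagonal entries of $L^2$ norm at most $V^{-1/2}$ and other variables of $L^2$ norm $O(1/V)$. By Cauchy–Schwarz, it suffices to bound sums of absolute coefficients.

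We use the following consequence of the chain rule. Suppose that, for each score of a softmax, the absolute values of all first and second partial derivatives sum to at most $m$. Then the same sum for an output weight is $O((1+m)^2)$ times that weight.

Applying this to both layers shows that all coefficients in (22) have absolute sum $\tilde O(1)$. Terms containing a non-diagonal variable therefore contribute $\tilde O(V^{-3/2})=O(1/(VN))$.

Now vary only the diagonal entries. The matrix $A$ stays fixed, because the context tokens are distinct. By (6), all scores then satisfy the hypothesis with $m=O(1)$. So the derivative sum of $y_t^i$ is $O(y^i_t)$. Since $B^j$ sums to one, that of $B^j_{j^+}$ is also $O(1-B^j_{j^+})$. The coefficients of the purely diagonal terms thus have absolute sum

$$
O\Big((1+\gamma)\,\omega_jB^j_{j^+}(1-B^j_{j^+})+(c^j+A^\top B^j)_{j^+}+(1+\gamma)/V\Big).
$$

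Its average over $j$ is $O(1/N)$ before $\tau_1$. After $\tau_1$ it is $O(\dot\beta+\dot\gamma+1/N)$, by (12) and Step II of Lemma C.2. ∎

**Proof of Theorem 4.1.** Apply Theorem 3.1 with a large exponent $K_1\ge K_0$. By (3), we may also ensure $\|\theta_0\|\le V^{-K_1}$.

By (5), $\|\theta(t)\|\lesssim V^2$ for $t\le V^2$. On this ball, the derivatives up to order three of the loss, logits and attention weights are at most $V^{C_2}$, with $C_2$ independent of $K_1$.

Let $\theta_\perp=\theta-\mathsf P\theta$, and argue while $\|\theta_\perp\|\le V^{-C_2-12}$ and $t\le\kappa\tau_3$. The projection $\mathsf P$ commutes with $\Lambda$, and $\nabla\mathcal L(\mathsf P\theta)$ is invariant. So $\mathsf P\theta$ satisfies (7) with noise at most $V^{-10}$. Lemmas C.1–C.4 therefore apply to it.

The vector $\theta_\perp$ has no bias components and is orthogonal to $\nabla\mathcal L(\mathsf P\theta)$. Hence

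$$
\frac12\frac d{dt}\langle\theta_\perp,\Lambda^{-1}\theta_\perp\rangle\le-\langle\theta_\perp,\nabla^2\mathcal L(\mathsf P\theta)\,\theta_\perp\rangle+O\big(V^{-12}\|\theta_\perp\|^2+V^{-K_1}\|\theta_\perp\|\big).
$$

The curvature bound of Lemma C.4 has $t$-integral $O(\tau/N+\beta+\gamma+1)=O(\log V)$. Grönwall's inequality gives $\|\theta_\perp\|\le V^{C_1-K_1}$, with $C_1$ independent of $K_1$. Choosing $K_1>C_1+C_2+12$ keeps the assumed bound strict until $T_{\rm III}$.

Up to $T_{\rm III}$, on every prompt, the loss and attention weights of the SGD iterate are thus within $V^{-10}$ of those of the symmetric system. Lemma C.3 gives all claims up to that time.

Finally, (5) shows that $\mathcal L(\theta(t))$ rises by at most $O(V^{-K_1})$ on $[T_{\rm III},V^{K_0}]$. On this interval $\|\theta(t)\|$ is bounded by a power of $V$ independent of $K_1$. For large $K_1$, the loss of the SGD iterate is therefore within $1/V$ of $\mathcal L(\theta(t))$. This completes Phase IV. ∎
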